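# The Optimal Rate for Boosting Locally Quadratic Costs with a Weak Gradient Learner

Claude

*Autonomous unpublished manuscript*

AnyBoost minimizes a cost functional using a weak learner that is given the current combination of hypotheses and returns a direction correlated with the negative gradient. We determine how fast any algorithm can converge when its only source of hypotheses is a weak learner of this kind, with cosine at least $\gamma\in(0,1)$.

For quadratic costs of condition number $\kappa$ in unrestricted dimension, the best worst-case relative error after $T$ rounds is $\rho^T$, up to a factor independent of $T$. The number $\rho$ is given exactly by the conformal map onto the exterior of the convex hull of two discs. Up to absolute constants,
$$\frac1{1-\rho}\asymp\frac{\kappa^{1/q}}{\gamma^2},\qquad q=1+\frac2\pi\arcsin\gamma .$$
An algorithm whose weights are computed in advance from $\gamma$ and bounds on the Hessian attains this rate against every adaptive weak learner. Refitting all weights optimally at every round can be polynomially slower.

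The same $\rho$ is the optimal asymptotic rate for smooth, strongly convex costs that are twice differentiable at the minimizer. Without strong convexity, the optimal excess cost for quadratics is $T^{-q+o(1)}$. For general smooth convex costs we place the optimal exponent between $(1+q)/2$ and $q$.

## 1 Introduction

Mason, Baxter, Bartlett and Frean (2000) showed that many voting methods are instances of one procedure, AnyBoost, which descends a cost functional $C$ in an inner product space. Its weak learner accepts a combination $F$ and returns a hypothesis making an acute angle with $-\nabla C(F)$. They proved convergence results for smooth costs without giving rates, and remarked that their step-sizes are smaller than necessary. This leaves open how quickly such a weak learner allows a cost to be minimized, and how its hypotheses should be weighted.

Two benchmarks are classical for a quadratic cost of condition number $\kappa$. Steepest descent needs on the order of $\kappa$ rounds per digit of accuracy. With exact gradients, Chebyshev iteration needs on the order of $\sqrt\kappa$ rounds, and its rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is optimal. A weak learner, however, may miss most of the gradient, and may choose what to miss after seeing the history of the algorithm.

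In this paper we find the exact counterpart of the Chebyshev rate for every $\kappa$ and every guaranteed cosine $\gamma\in(0,1)$. The quality of the weak learner determines the *exponent* of the condition number. For example, when $\gamma=1/2$ the optimal number of rounds per digit is of order $\kappa^{3/4}$. The proof also identifies a worst weak learner: a fixed linear distortion of the gradient forces the same rate as the most damaging adaptive strategy.

Section 2 defines the model, the rate and the algorithm, FaberBoost. Section 3 proves matching upper and lower bounds for quadratic costs and estimates the rate. It also shows that the totally corrective algorithm, which is the conjugate gradient method when $\gamma=1$, has linear dependence on $\kappa$ for every fixed $\gamma<1$. Section 4 extends the exact rate to costs that are quadratic to second order at the minimizer, and then treats costs that are not strongly convex.

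Several authors have studied related questions. Grubb and Bagnell (2011) measured a weak learner by its angle with the gradient and obtained linear convergence for smooth, strongly convex costs. De Klerk, Glineur and Taylor (2017) found the exact rate of line search along such directions. Biau, Cadre and Rouvière (2019) added Nesterov momentum to gradient boosting. Lu, Karimireddy, Ponomareva and Mirrokni (2020) showed that this can diverge, and obtained an $O(1/T^2)$ rate by asking the weak learner to fit accumulated errors. They require a guarantee for arbitrary target vectors. We assume one only for gradients, and our lower bounds do not apply to their stronger weak learner.

Our model is closely related to optimization with relative gradient error (Polyak, 1987; Lessard, Recht and Packard, 2016). Golub and Overton (1988) studied Chebyshev iteration under such errors. Accelerated rates are known to survive errors that are polynomially small in the condition number or the target accuracy (Kornilov et al., 2023; Tyurin et al., 2026). The closest work is that of Vasin and Gasnikov (2026), who use potential theory to prove lower bounds for quadratic costs and show that any fixed relative error rules out the $O(1/T^2)$ rate. Theorem 6 is a bound of the same kind, and we claim no priority for that approach. Our main contribution is an algorithm that meets the bound exactly.

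The tools also have a history. Conformal maps give optimal iterations for a *fixed* nonsymmetric matrix (Eiermann, Niethammer and Varga, 1985), and hyperbolic distance governs stability margins in control (Khargonekar and Tannenbaum, 1985). Lemma 5 is a small-gain argument, carried out at gain exactly one. Theorem 11 uses a multiplier of the type introduced by Zames and Falb (1968).

## 2 Boosting with a weak learner of fixed edge

Let $\mathcal X$ be a real Hilbert space and let $C:\mathcal X\to\mathbb R$ be differentiable. Throughout, $0<\gamma<1$ and
$$\theta:=\arccos\gamma,\qquad \alpha:=\sin\theta,\qquad \chi:=\frac{1+\alpha}{1-\alpha},\qquad q:=2-\frac{2\theta}\pi=1+\frac2\pi\arcsin\gamma .$$

**Definition 1**
A weak learner $\mathcal L$ has *edge* $\gamma$ for $C$ if, whenever it is called at a point $F$ with $\nabla C(F)\ne0$, it returns a nonzero $f\in\mathcal X$ with
$$-\langle\nabla C(F),f\rangle\ge\gamma\|\nabla C(F)\|\,\|f\|.$$
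Its answer may depend on all earlier calls. A *booster* with $T$ rounds makes $T$ calls, each at a linear combination of the hypotheses returned so far, and outputs a linear combination of the $T$ hypotheses.

A booster may know $C$ and may do unlimited computation. Line search, momentum, shrinkage and refitting of old weights are therefore all allowed.

Write $\nabla=\nabla C(F)$, and let $g:=\langle\nabla,f\rangle f/\|f\|^2$ be its projection onto the returned hypothesis, with $g:=0$ if $\nabla=0$. Then
$$\|g-\nabla\|\le\alpha\|\nabla\|, \tag{1}$$
$$\langle g,\nabla\rangle=\|g\|^2,\qquad \gamma\|\nabla\|\le\|g\|\le\|\nabla\|. \tag{2}$$
Conversely, if any vector $g$ satisfies (1), then $2\langle g,\nabla\rangle\ge\|g\|^2+\gamma^2\|\nabla\|^2\ge2\gamma\|g\|\|\nabla\|$. So $-g$ is a legal answer for the weak learner.

For $0<\mu\le L$ and $\kappa:=L/\mu$, let $\mathcal Q(\mu,L)$ be the class of costs
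$$C(F)=C(F^*)+\tfrac12\langle F-F^*,A(F-F^*)\rangle, \tag{3}$$
where $A$ is self-adjoint with spectrum in $[\mu,L]$. Let $E_T(\kappa,\gamma)$ be the infimum, over boosters with $T$ rounds, of the worst-case relative error $\|F-F^*\|/\|F^*\|$ of the output $F$. The worst case ranges over all $\mathcal X$, all $C\in\mathcal Q(\mu,L)$ with $F^*\neq0$, and all weak learners of edge $\gamma$.

### 2.1 The rate

Replace each possible eigenvalue $\lambda$ by the disc $D_\lambda:=\{z\in\mathbb C:|z-\lambda|\le\alpha\lambda\}$, and set
$$\Omega:=\bigcup_{\mu\le\lambda\le L}D_\lambda .$$
This is the convex hull of $D_\mu$ and $D_L$. It lies in the sector $|\arg z|\le\theta$ and in the half-plane $\operatorname{Re}z\ge d:=(1-\alpha)\mu$. Expanding the square shows that
$$z\in D_\lambda\iff |z|^2/\lambda+\gamma^2\lambda\le2\operatorname{Re}z. \tag{4}$$

Let $\beta$ be the conformal map from the open unit disc onto the complement of $\Omega$ in the Riemann sphere, normalized by
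$$\beta(\zeta)=-\frac c\zeta+c_0+c_1\zeta+\cdots,\qquad c>0.$$
Its coefficients are real, because $\Omega$ is symmetric about the real axis. By Carathéodory's theorem it extends continuously to the unit circle, which it maps onto $\partial\Omega$. On $(0,1)$ it increases from $-\infty$ to $d$. We define $\rho\in(0,1)$ by
$$\beta(\rho)=0 .$$
By scaling, $\rho$ depends only on $\kappa$ and $\gamma$. Our main result is the following.

**Theorem 2**
For all $0<\gamma<1$, $\kappa\ge1$ and $T\ge1$,
$$\rho^T\le E_T(\kappa,\gamma)\le\frac{20}{\alpha(1-\rho)}\,\rho^T .$$
Moreover,
$$\frac{\kappa^{1/q}}{8\gamma^2}\le\frac1{1-\rho}\le\frac{16\,\kappa^{1/q}}{\gamma^2}. \tag{5}$$

The three parts follow from Theorems 3, 6 and 7. Table 1 compares the result with two standard algorithms.

| Algorithm | Worst-case value of $1/(1-\text{rate})$ | Source |
|---|---|---|
| AnyBoost with line search | of order $\kappa/\gamma^2$ | de Klerk et al. (2017) |
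| Totally corrective | at least $\alpha^2\kappa/(4\gamma^2)$ | Theorem 8 |
| FaberBoost (optimal) | of order $\kappa^{1/q}/\gamma^2$ | Theorem 2 |

**Table 1** Linear convergence on quadratic costs with a weak learner of edge $\gamma$.

We will twice use a symmetry of $\Omega$. By (4), the inversion $J(z):=\gamma^2\mu L/z$ maps $D_\lambda$ onto $D_{\mu L/\lambda}$. It therefore preserves $\Omega$, and it exchanges $0$ and $\infty$. So $\beta^{-1}\circ J\circ\beta$ is the automorphism of the disc that exchanges $0$ and $\rho$:
$$\beta\!\left(\frac{\rho-\zeta}{1-\rho\zeta}\right)=\frac{\gamma^2\mu L}{\beta(\zeta)}. \tag{6}$$

### 2.2 FaberBoost

Define $w_1,w_2,\dots$ by the expansion at the origin
$$W(\zeta):=-\frac1{\beta(\zeta)}=\sum_{t\ge1}w_t\zeta^t .$$
Lemma 4 shows that these numbers are positive. They depend only on $\mu$, $L$ and $\gamma$. Algorithm 1 adds one hypothesis per round and reweights the old ones by the rule
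$$F_t=-\sum_{s=1}^{t-1}\frac{w_s\,w_{t-s}}{w_t}\,g_s . \tag{7}$$

---
**Algorithm 1: FaberBoost**

**Require:**
- A differentiable cost functional $C$ and bounds $0<\mu\le L$ on its Hessian.
- A weak learner $\mathcal L$ of edge $\gamma$.

Let $F_1:=0$.
**for** $t:=1$ to $T$ **do**
  Let $f_t:=\mathcal L(F_t)$.
  Let $g_t$ be the projection of $\nabla C(F_t)$ onto $f_t$.
  Define $F_{t+1}$ by (7).
**end for**
**return** $F_{T+1}$.

---

The name comes from the special case $g_t=B(F_t-F^*)$ with a fixed operator $B$. The errors are then given by normalized derivatives of the Faber polynomials of $\Omega$, evaluated at $B$. When $\mu=L=1$ we have $\beta(\zeta)=1-\alpha/\zeta$, $\rho=\alpha$ and $w_t=\alpha^{-t}$, and FaberBoost is AnyBoost with line search.

## 3 Convergence results for quadratic costs

### 3.1 Convergence of FaberBoost

The first theorem uses only (1), so it applies to any gradient estimates with relative error at most $\alpha$.

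**Theorem 3**
Let $C\in\mathcal Q(\mu,L)$, and let $F_t$ be given by (7), where each $g_t$ satisfies (1) at $F_t$. Whenever $\rho^t\le(1-\rho)/20$,
$$\|F_t-F^*\|\le\frac{10}{\alpha(1-\rho)}\,\rho^t\,\|F^*\|.$$

**Proof** We need two lemmas. Integrals over the unit circle are taken with respect to normalized arc length.

**Lemma 4**
Every $w_t$ is positive. If $\rho^t\le(1-\rho)/20$, then
$$w_t\ge\frac{1-\rho}{10\mu}\,\rho^{-t}\ge\frac2\mu .$$

**Proof** We have $w_1=1/c>0$. Let $P_n:=\sum_{t\le n}w_t\zeta^t$. Since $\beta W=-1$, the coefficient of $\zeta^t$ in $\beta P_n$ is zero for $1\le t<n$ and is $cw_{n+1}$ for $t=n$. By Parseval's identity,
$$c\,w_nw_{n+1}=\int\beta\,|P_n|^2=\int(\operatorname{Re}\beta)\,|P_n|^2>0 .$$
Positivity follows by induction.

The only pole of $W$ in the disc is a simple pole at $\rho$. On the circle, $|W|\le1/d\le2/(\gamma^2\mu)$. Integrating $W(\zeta)\zeta^{-t-1}$ around the circle gives
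$$\left|w_t-\frac{\rho^{-t}}{\rho\beta'(\rho)}\right|\le\frac2{\gamma^2\mu}.$$
Differentiating (6) at $0$ gives $(1-\rho^2)\beta'(\rho)=\gamma^2\mu L/c$.

It remains to bound $c/\rho$. The number $c$ is the logarithmic capacity of $\Omega$, which is at least a quarter of its diameter. Hence $4c\ge L-d$. Jensen's formula for $\zeta\beta(\zeta)$ gives $\ln(c/\rho)=\int\ln|\beta|\ge\ln d$. Together these give $5c/\rho\ge4c+d\ge L$. Therefore
$$w_t\ge\frac1{\gamma^2\mu}\left(\frac{(1-\rho)\rho^{-t}}5-2\right),$$
which implies the claim when $(1-\rho)\rho^{-t}\ge20$. ■

**Lemma 5**
Let $A$ be self-adjoint with spectrum in $[\mu,L]$, let $F^*,g_1,g_2,\dots$ be arbitrary vectors, and define $F_t$ by (7). Put $u_t:=F_t-F^*$ and $e_t:=g_t-Au_t$. Then for every $n\ge1$,
$$\alpha^2\sum_{t=1}^nw_t^2\|Au_t\|^2\le\|F^*\|^2+\sum_{t=1}^{n-1}w_t^2\|e_t\|^2. \tag{8}$$

**Proof** Consider the formal power series
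$$U:=\sum_{t\ge1} w_tu_t\zeta^t,\qquad G:=\sum_{t\ge1} w_tg_t\zeta^t,\qquad E:=\sum_{t\ge1} w_te_t\zeta^t .$$
Rule (7) says that $\sum_tw_tF_t\zeta^t=-WG$. Hence $U=-W(G+F^*)$, that is, $\beta U=G+F^*$. Since $G=AU+E$,
$$(\beta I-A)U=F^*+E .$$
The series $\zeta(\beta I-A)$ has the invertible constant term $-cI$, so
$$\alpha AU=H\,(F^*+E),\qquad H(\zeta):=\alpha A(\beta(\zeta)I-A)^{-1}.$$

Inside the disc $\beta$ takes no value in $\Omega$. Thus $|\beta(\zeta)-\lambda|>\alpha\lambda$ for every $\lambda\in[\mu,L]$. By the spectral theorem on the complexification of $\mathcal X$, the function $H$ is analytic in the disc and satisfies $\|H(\zeta)\|\le1$.

Also $H(0)=0$. So the coefficients of $\alpha AU$ up to order $n$ agree with those of $HP$, where $P$ is the polynomial $F^*+\sum_{t<n}w_te_t\zeta^t$. Since $\|H(\zeta)P(\zeta)\|\le\|P(\zeta)\|$, Parseval's identity on circles of radius tending to one gives (8). ■

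To finish the proof of the theorem, note that $\nabla C(F_t)=Au_t$, so (1) gives $\|e_t\|\le\alpha\|Au_t\|$. Each error term on the right of (8) is then absorbed by the corresponding term on the left, leaving
$$\alpha\,w_n\|Au_n\|\le\|F^*\| .$$
Now use $\|Au_n\|\ge\mu\|u_n\|$ and Lemma 4. ■

This gives the upper bound in Theorem 2. If $\rho^{T+1}\le(1-\rho)/20$, run FaberBoost. Otherwise the claimed bound exceeds one, and the output $0$ suffices.

### 3.2 No booster is faster

The next theorem gives one cost and one weak learner that work for all boosters and all $T$.

**Theorem 6**
There are a cost $C\in\mathcal Q(\mu,L)$ with $F^*\ne0$ and a weak learner of edge $\gamma$ such that, for every $T$, the output $F$ of every booster with $T$ rounds satisfies $\|F-F^*\|\ge\rho^T\|F^*\|$.

**Proof** Let $\mathcal X$ be the real Hilbert space of square-integrable functions on the unit circle that have real Fourier coefficients. Let $V_t$ be the closed span of $\{\zeta^n:n>-t\}$, and put
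$$F^*:=\sum_{n\ge0}\rho^n\zeta^{-n}=\frac\zeta{\zeta-\rho}.$$
The distance from $F^*$ to $V_T$ is exactly $\rho^T\|F^*\|$.

For $|\zeta|=1$, let $\lambda(\zeta)$ be the point of $[\mu,L]$ nearest to $|\beta(\zeta)|/\gamma$. This choice minimizes the left side of the inequality in (4) at $z=\beta(\zeta)$. Since $\beta(\zeta)\in\Omega$, it follows that
$$|\beta(\zeta)-\lambda(\zeta)|\le\alpha\lambda(\zeta).$$
Multiplication by $\lambda$ and multiplication by $\beta$ both preserve $\mathcal X$. Let $A$ be multiplication by $\lambda$, let $C$ be given by (3), and define
$$\mathcal L(F):=-\beta\cdot(F-F^*).$$
The vector $\beta\cdot(F-F^*)$ satisfies (1), so $\mathcal L$ has edge $\gamma$.

The function $\zeta\beta(\zeta)$ is bounded and analytic in the disc, so $\beta V_t\subseteq V_{t+1}$. It vanishes at $\rho$, so $\beta F^*=\zeta\beta(\zeta)/(\zeta-\rho)$ is also bounded and analytic, and lies in $V_1$. Thus a call at a point of $V_t$, with $t\ge0$, is answered in $V_{t+1}$. The first call is at $0\in V_0$. By induction all $T$ hypotheses, and hence the output, lie in $V_T$. ■

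For a given $T$ the example can be made finite. Restrict $C$ to the span of $F^*,\beta F^*,\dots,\beta^TF^*$, which contains every call and answer of the first $T$ rounds. Projecting the gradient onto this span can only increase its cosine with an answer. At points that cannot be queried in these rounds, let $\mathcal L$ return the exact negative gradient. After diagonalization, the cost becomes $\frac1{2m}\sum_ia_i(F(\mathbf x_i)-y_i)^2$ with $a_i\in[\mu,L]$, under the empirical inner product. This is weighted least squares on $m\le T+1$ examples, with real-valued hypotheses.

### 3.3 The size of the rate

The following estimate implies (5), because $\gamma^{-2}\le\chi\le4\gamma^{-2}$.

**Theorem 7**
For all $0<\gamma<1$ and $\kappa\ge1$,
$$\tfrac14\,\chi\,\kappa^{1/q}\le\frac{1+\rho}{1-\rho}\le4\,\chi\,\kappa^{1/q}.$$

**Proof** We use hyperbolic distance, normalized so that positive numbers $x,y$ in the right half-plane are at distance $|\ln(x/y)|$. It is conformally invariant, and it does not increase when the domain is enlarged. Write $\operatorname{dist}$ for the distance in the complement of $\Omega$ in the sphere, and put $\ell_1:=\gamma\mu$ and $\ell_2:=\gamma L$.

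The map $\beta$ sends $[0,\rho]$ onto the closed negative axis, which is therefore a geodesic. The isometry $J$ exchanges $0$ with $\infty$ and $-\ell_1$ with $-\ell_2$. Hence
$$\ln\frac{1+\rho}{1-\rho}=\operatorname{dist}(0,\infty)=2\operatorname{dist}(0,-\ell_1)+\operatorname{dist}(-\ell_1,-\ell_2). \tag{9}$$

For the upper bound, the complement of $\Omega$ contains the half-plane $\operatorname{Re}z<d$. Thus
$$\operatorname{dist}(0,-\ell_1)\le\ln\frac{d+\ell_1}d=\ln(1+\sqrt\chi)\le\ln(2\sqrt\chi).$$
The complement also contains the sector $|\arg(-z)|<\pi-\theta$, which $z\mapsto(-z)^{1/q}$ maps onto the right half-plane. Thus $\operatorname{dist}(-\ell_1,-\ell_2)\le q^{-1}\ln\kappa$. Substituting into (9) gives the upper bound.

For the lower bound, $\Omega$ contains $D_\mu$. The map
$$z\mapsto\frac{(1+\alpha)\mu-z}{(1-\alpha)\mu-z}$$
takes the complement of $D_\mu$ onto the right half-plane, sending $0$ to $\chi$ and $-\ell_1$ to $\sqrt\chi$. So $\operatorname{dist}(0,-\ell_1)\ge\frac12\ln\chi$. This settles the case $\kappa=1$.

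If $\kappa>1$, consider the closure of the lens
$$\left\{\frac{\ell_1+\ell_2v}{1+v}:\ |\arg v|\le\theta\right\}.$$
Its points satisfy $|\arg z|\le\theta$, because the arguments of the numerator and denominator both lie between $0$ and $\arg v$. They satisfy $\ell_1\le|z|\le\ell_2$, because $\operatorname{Re}v\ge0$. By (4) with $\lambda=|z|/\gamma$, the lens lies in $\Omega$. Its complement is mapped onto the right half-plane by $z\mapsto((\ell_2-z)/(\ell_1-z))^{1/q}$. Hence
$$\operatorname{dist}(-\ell_1,-\ell_2)\ge\frac1q\ln\frac{(\ell_1+\ell_2)^2}{4\ell_1\ell_2}\ge\frac1q\ln\kappa-\ln4 .$$
Substituting into (9) completes the proof. ■

### 3.4 Refitting all the weights

The *totally corrective* booster always calls the weak learner at the minimizer of $C$ over the span of the current hypotheses. No other weighting of those hypotheses has lower cost. The next theorem shows that this point can nevertheless be a poor place at which to ask for the next one.

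**Theorem 8**
For all $0<\gamma<1$ and $\kappa\ge1$, there are a quadratic cost of condition number at most $\kappa$, with $F^*\ne0$, and a weak learner of edge $\gamma$ with the following property. For every $T$, the output of the totally corrective booster satisfies $\|F-F^*\|\ge r^T\|F^*\|$, where
$$0<1-r\le\frac{4\gamma^2}{\alpha^2\kappa}.$$

**Proof** Work in $\ell^2$, with coordinates $n\ge0$. Put $s:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and choose $r\in(s,1)$ with $(r-s)^2=(1-r^2)\tan^2\theta$. Define
$$F^*_n:=r^n,\qquad(Du)_n:=u_n-su_{n+1},\qquad C(F):=\tfrac12\|D(F-F^*)\|^2 .$$
The Hessian has spectrum in $[(1-s)^2,(1+s)^2]$, and the ratio of these endpoints is $\kappa$.

Suppose the current span is that of the first $t$ coordinate vectors. On this span, coordinate $n\ge t$ of $D(F-F^*)$ always equals $-(1-sr)r^n$. The first $t$ coordinates can be made zero by solving a triangular system. At the minimizer, therefore,
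$$-\nabla C(F)=(1-sr)\,r^t\,\big(0,\dots,0,\,1,\ r-s,\ r(r-s),\ r^2(r-s),\dots\big),$$
with the $1$ in coordinate $t$. Its cosine with the next coordinate vector is $(1+\tan^2\theta)^{-1/2}=\gamma$, so the weak learner may return that vector.

After $T$ rounds the output is supported on the first $T$ coordinates, which gives the error bound. Finally, $1-r\le1-r^2\le(1-s)^2\cot^2\theta\le4\gamma^2/(\alpha^2\kappa)$. ■

## 4 Convergence results for other costs

### 4.1 Locally quadratic costs

The argument for Theorem 3 allows no fixed increase in the relative error. It does tolerate an increase that vanishes at the minimizer, and this is enough to preserve the exact rate.

**Theorem 9**
Let $C$ be differentiable, with
$$\nabla C(F)=A(F-F^*)+o(\|F-F^*\|)\quad\text{as }F\to F^*,$$
where $A$ is self-adjoint with spectrum in $[\mu,L]$. There is a neighbourhood of $F^*$ such that FaberBoost, started anywhere in it with any weak learner of edge $\gamma$, satisfies
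$$\limsup_{t\to\infty}\|F_t-F^*\|^{1/t}\le\rho .$$
If the remainder is $O(\|F-F^*\|^2)$, then $\|F_t-F^*\|=O(\rho^t)$.

If $C$ is also strongly convex with Lipschitz gradient, the same conclusions hold from any starting point, after an initial run of AnyBoost whose length depends only on $C$, $\gamma$, $\mu$, $L$ and that point.

**Proof** Translate the starting point to $0$, put $R:=\|F^*\|$, and use the notation of Lemma 5. By (1),
$$\|e_t\|\le\alpha\|Au_t\|+2\|\nabla C(F_t)-Au_t\|\le(1+\omega_t)\,\alpha\|Au_t\| .$$
Here $\omega_t:=\omega(\|u_t\|)$, for a nondecreasing function $\omega\ge0$ that tends to zero at zero and does not depend on the weak learner. Define
$$y_t:=\alpha w_t\|Au_t\|,\qquad S_t^2:=R^2+\sum_{s<t}\big((1+\omega_s)^2-1\big)y_s^2 .$$
Lemma 5 gives $y_t\le S_t$, and hence $S_{t+1}\le(1+\omega_t)S_t$. By Lemma 4, there is a constant $K$ with $1/(\alpha\mu w_t)\le K\rho^t$ for all $t$. Thus
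$$\|u_t\|\le KR\,\rho^t\prod_{s<t}(1+\omega_s). \tag{10}$$

Take $R$ so small that $\bar\rho:=\rho(1+\omega(KR))<1$. Induction in (10) gives $\|u_t\|\le KR\bar\rho^{\,t}$. Consequently $\omega_t\to0$, and (10) gives the first claim. If $\omega(x)=O(x)$, the product in (10) converges, which gives the second.

For the last claim, let $C$ be $\mu'$-strongly convex with $L'$-Lipschitz gradient. By (2), the AnyBoost step $F\mapsto F-g/L'$ lowers the cost by at least
$$\frac{\|g\|^2}{2L'}\ge\frac{\gamma^2\|\nabla C(F)\|^2}{2L'}\ge\frac{\gamma^2\mu'}{L'}\big(C(F)-C(F^*)\big).$$
A bounded number of these steps therefore reaches the required neighbourhood. ■

Theorem 6 shows that $\rho$ cannot be lowered for this class. The global statement covers the regularized cost $C(F)+\lambda\|F\|^2$ proposed by Mason et al. (2000), for example when $C$ is the logistic margin cost on a finite sample with the empirical inner product. The local statement needs no convexity away from $F^*$.

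### 4.2 Quadratic costs without strong convexity

Consider costs (3) with spectrum in $[0,L]$ and $\|F^*\|\le R$. Let $\Delta_T^{\rm quad}(\gamma)$ be the best worst-case value of $(C(F)-C(F^*))/(LR^2)$ for boosters with $T$ rounds and weak learners of edge $\gamma$.

**Theorem 10**
For fixed $0<\gamma<1$, we have $\Delta^{\rm quad}_T(\gamma)=T^{-q+o(1)}$. Moreover, $\Delta^{\rm quad}_T(\gamma)\ge2^{-11}T^{-q}$ for every $T\ge1$.

**Proof** For the lower bound, apply Theorem 6 with $\kappa=(16T)^q$, scaled so that $\|F^*\|=R$. By (5), $1-\rho\le1/(2T)$, so $\rho^{2T}\ge1/4$. The excess cost is then at least $\mu R^2/8\ge2^{-11}LR^2T^{-q}$.

For the upper bound, fix $0<\gamma'<\gamma$, with corresponding $\alpha'>\alpha$ and $q'<q$. For $0<\mu\le L$, let $C_\mu:=C+\frac\mu2\|\cdot\|^2$. Its Hessian is $A_\mu:=A+\mu I$. Its minimizer $F^*_\mu:=A_\mu^{-1}AF^*$ satisfies
$$\|F_\mu^*\|\le R,\qquad A(F_\mu^*-F^*)=-\mu F_\mu^* .$$
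Use rule (7) with parameters $(\mu,L+\mu,\gamma')$, and with $g_t+\mu F_t$ in place of $g_t$. The iterates remain in the span of the returned hypotheses. With $u_t:=F_t-F_\mu^*$, the errors in Lemma 5 satisfy
$$\|e_t\|\le\alpha\|A(F_t-F^*)\|\le\alpha\|A_\mu u_t\|+\mu R .$$

Put $Y^2:=\sum_{t\le T}w_t^2\|A_\mu u_t\|^2$ and $N^2:=\sum_{t\le T}w_t^2$. Lemma 5 and the triangle inequality give
$$\alpha'Y\le R+\alpha Y+\mu RN .$$
If $w_T\ge1/\mu$, then $R\le\mu RN$, so some $t\le T$ has $\|A_\mu u_t\|\le2\mu R/(\alpha'-\alpha)$. For that $t$,
$$C(F_t)\le C_\mu(F_\mu^*)+\frac{\|A_\mu u_t\|^2}{2\mu}\le C(F^*)+\mu R^2\left(\frac12+\frac2{(\alpha'-\alpha)^2}\right).$$
The booster outputs its iterate of least cost.

By Lemma 4 and (5), the condition $w_T\ge1/\mu$ holds once $T\ge n\ln(20n)$, where $n:=16(2L/\mu)^{1/q'}/\gamma'^2$. For large $T$ we may therefore take $\mu=O\big(L(\ln T/T)^{q'}\big)$. Since $q'$ can be arbitrarily close to $q$, the result follows. ■

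### 4.3 General convex costs

Define $\Delta_T(\gamma)$ in the same way for all convex costs with an $L$-Lipschitz gradient and a minimizer of norm at most $R$. For this class we do not determine the exponent exactly. We show that at least half of the improvement $q-1$ over the exponent one is attainable.

Fix $0<b<(q-1)/2$ and $T\ge2$, and put
$$\eta:=\cos(\theta+\pi b)>0,\qquad h:=\frac{\eta\gamma}{2L},\qquad\delta:=\frac{2\ln T}T,\qquad r:=1-\delta .$$

---
**Algorithm 2: FractionalBoost**

**Require:**
- A convex cost functional $C$ with $L$-Lipschitz gradient.
- A weak learner $\mathcal L$ of edge $\gamma$.

Let $k_n:=\binom{n+b}nr^n$ for $n\ge0$, and let $G_0:=0$.
**for** $t:=1$ to $T$ **do**
  Let $F_t:=-h\sum_{s<t}k_{t-s}\,g_s$.
  Let $g_t$ be the projection of $\nabla C(F_t)$ onto $\mathcal L(F_t)$.
  Let $G_t:=F_t-hg_t$.
**end for**
**return** $G_T$.

---

**Theorem 11**
Let $C$ be convex with $L$-Lipschitz gradient and a minimizer $F^*$ of norm at most $R$. With any weak learner of edge $\gamma$, Algorithm 2 satisfies
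$$C(G_T)-C(F^*)\le\left(\frac12+\frac{e\,\Gamma(1-2b)}{\eta^2\gamma^2}\right)LR^2\left(\frac{2\ln T}T\right)^{1+b}.$$
Consequently, for fixed $\gamma$, we have $2^{-11}T^{-q}\le\Delta_T(\gamma)\le T^{-(1+q)/2+o(1)}$.

**Proof** Write $(1-z)^b=\sum_{n\ge0}a_nz^n$, noting that $b<1/2$. Then $a_0=1$ and $-b=a_1<a_2<\cdots<0$. The partial sums satisfy
$$0<\sigma_n:=\sum_{j\le n}a_j=\prod_{j=1}^n(1-b/j)\le(n+1)^{-b}.$$
Put $\nabla_t:=\nabla C(F_t)$ and $N^2:=\sum_{t=1}^Tr^{T-t}\|\nabla_t\|^2$. Let $v_t:=(rG_{t-1}-G_t)/h$ for $1\le t\le T$, and $v_t:=0$ for all other integers $t$. Since $\sum_nk_nz^n=(1-rz)^{-1-b}$,
$$g_t=\sum_{n\ge0}a_nr^nv_{t-n}\qquad(1\le t\le T).$$
For every integer $t$, define $Z_t:=\sum_{n\ge0}a_nv_{t+n}$.

**Lemma 12**
$\sum_{t=1}^Tr^{T-t}\langle\nabla_t,Z_t\rangle\ge\eta\gamma N^2$.

**Proof** Assume $N>0$. Extend $g$ and $\nabla$ by zero outside $[1,T]$, and write $\hat X_t:=r^{(T-t)/2}X_t$ for any sequence $X$. Norms and angles below are in $\ell^2(\mathbb Z;\mathcal X)$. We have $\hat Z_t=\sum_na_nr^{n/2}\hat v_{t+n}$. Define also $\tilde g_t:=\sum_na_nr^{n/2}\hat v_{t-n}$. Then $\tilde g_t=\hat g_t$ for $t\le T$, and $\hat Z_t=0$ for $t>T$.

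The sequences $\tilde g$ and $\hat Z$ are obtained from $\hat v$ by the Fourier multiplier $(1-\sqrt r\,e^{i\omega})^b$ and its complex conjugate. The argument of this multiplier lies in $[-\pi b/2,\pi b/2]$. Parseval's identity therefore gives
$$\|\hat Z\|=\|\tilde g\|\ge\|\hat g\|,\qquad\langle\hat Z,\hat g\rangle=\langle\hat Z,\tilde g\rangle\ge\cos(\pi b)\|\hat Z\|^2 .$$
So the angle between $\hat Z$ and $\hat g$ is at most $\pi b$.

By (2), $\|\hat g\|\ge\gamma N$ and $\langle\hat g,\hat\nabla\rangle=\|\hat g\|^2$, so the angle between $\hat g$ and $\hat\nabla$ is at most $\theta$. The triangle inequality for angles now gives $\langle\hat\nabla,\hat Z\rangle\ge\eta N\|\hat Z\|\ge\eta\gamma N^2$. ■

For $1\le t\le T$, define coefficients $M_{ts}$ by collecting terms in
$$-hZ_t=\sum_{n=0}^{T-t}a_n(G_{t+n}-rG_{t+n-1})=\sum_{s=t-1}^TM_{ts}G_s .$$
The monotonicity of $(a_n)_{n\geq1}$ gives $M_{ts}\le0$ for $s\ne t$. Also $M_{tt}\le2$ and $\sum_sM_{ts}=\delta\sigma_{T-t}$.

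Convexity and smoothness at $F_t$ imply, for every $Y\in\mathcal X$,
$$C(G_t)-C(Y)\le\langle\nabla_t,G_t-Y\rangle+\tfrac12Lh^2\|\nabla_t\|^2 .$$
Add these inequalities with weight $-M_{ts}$ at $Y=G_s$ for each $s\ne t$, and with weight $\delta\sigma_{T-t}$ at $Y=F^*$. The weights sum to $M_{tt}$. Writing $\phi_s:=C(G_s)-C(F^*)\ge0$, we obtain
$$\sum_sM_{ts}\phi_s\le-h\langle\nabla_t,Z_t\rangle+\delta\sigma_{T-t}R\|\nabla_t\|+Lh^2\|\nabla_t\|^2. \tag{11}$$

Multiply (11) by $r^{T-t}$ and sum over $t$. The numbers $p_s:=\sum_{n<s}a_nr^n$ decrease from $p_1=1$ to $\delta^b$. By summation by parts, the left side is
$$\sum_{s=1}^Tp_s\big(r^{T-s}\phi_s-r^{T-s+1}\phi_{s-1}\big)\ge\delta^b\phi_T-r^T\phi_0 .$$
For the right side, put
$$\Sigma:=\sum_{n\ge0}r^n\sigma_n^2\le e\int_0^\infty e^{-\delta x}x^{-2b}\,dx=e\,\Gamma(1-2b)\,\delta^{2b-1}.$$
By Lemma 12, the Cauchy–Schwarz inequality and $\eta\gamma=2Lh$, the right side is at most
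$$-Lh^2N^2+\delta R\sqrt\Sigma\,N\le\frac{LR^2\delta^2\Sigma}{\eta^2\gamma^2}.$$

Finally, $\phi_0\le LR^2/2$ and $r^T\le T^{-2}\le\delta^{1+2b}$. Dividing by $\delta^b$ proves the first claim. The second follows from Theorem 10 and by letting $b$ approach $(q-1)/2$. ■

## 5 Conclusions

For quadratic costs, the best rate obtainable from AnyBoost's weak learner is determined by a planar set, in which every eigenvalue of the Hessian is thickened to a disc. Its conformal map supplies both a worst weak learner and an optimal weighting of the hypotheses. The resulting rate remains asymptotically optimal for smooth, strongly convex costs that are twice differentiable at the minimizer. Every positive edge gives a polynomial improvement in $\kappa$ over line search and over refitting all the weights, and every edge below one loses a polynomial factor against exact gradients.

Two questions remain open here. FaberBoost needs $\gamma$, $\mu$ and $L$ in advance, and we do not know a parameter-free method with exactly the same rate. For general smooth convex costs, Theorem 11 confines the improvement in the exponent to the interval from $\frac1\pi\arcsin\gamma$ to $\frac2\pi\arcsin\gamma$, but does not determine its value.
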